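# The Exact Sample Complexity of Best-Arm Identification with a Learned Generative Proxy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative models can predict the outcome of a costly experiment almost for free, but their predictions carry no guarantee. We determine how many real observations they can save in fixed-confidence best-arm identification. Rewards are bounded and otherwise arbitrary, contexts and proxy outputs may be continuous, and arms may be overlapping policies. We show that the information-theoretic characteristic time $T^*$ is the value of a control-variate problem, whose solution is a shifted harmonic mean of the reward. We then propose `HARBOR` (HARmonic Betting On Residuals), which works with any generative model that is refined online. It is $\delta$-PAC however wrong the model is. For any tolerance $\kappa$, its expected sample size is at most $(1+O(\kappa))T^*\log(1/\delta)$ plus explicit costs for locating the answer and for learning the proxy. The size of the context space enters only through the accuracy of the model. We also prove that one algorithm attains $T^*$ exactly as $\delta\to0$ on every instance, with no smoothness or realizability assumption, and we obtain the corresponding exact limit when the context distribution is unknown. The results cover top-$m$ identification and extend to thresholding.

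**Keywords:** best-arm identification, generative model, control variates, policy selection

## 1. Introduction

Each observation in a best-arm identification (BAI) experiment requires a real customer or a real annotator. A generative model can forecast that observation at negligible cost, although it may be wrong in unknown ways. We ask how many real observations can be saved when the error guarantee must hold regardless. Two applications show what an answer has to cover.

- **Choosing a pricing rule.** A lender sees an applicant, and a forecast of the applicant's response, before it sets a price. Candidate rules often agree, so one offer informs many of them. Revenue is zero whenever the offer is declined, and is far from Gaussian.
- **Evaluating systems with human audits.** A language model grades a large pool of outputs from several systems. The experimenter chooses which outputs a human should check, and fine-tunes the grader on the results.

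Ma, Qin, Zhu, and Zuo (2026) study a fixed scalar proxy that is jointly Gaussian with the reward. Their algorithm `PROBE` gains a factor $1-\rho^2$, up to constants, where $\rho$ is the unknown correlation. Their benchmark is another elimination algorithm, and their guarantee depends on Gaussianity. They ask what happens when the proxy is refined online, and whether the savings extend to top-$m$ identification and thresholding.

We answer both questions for bounded rewards, measured against the best possible algorithm. The usual route to an optimal constant estimates the whole instance, substitutes it into a lower bound, and stops with a likelihood ratio test. This is difficult here, because no context need ever repeat and a generative model is rarely accurate on the scale of the gap between two good arms. We separate the two tasks. The gaps are estimated from real data. The model only chooses where to sample and what to subtract from the reward.

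### 1.1. Main Contribution

- In Sections 2 and 3.1, we formulate a distribution-free model and show that its lower bound equals the growth rate of the best bet on a control-variate residual. Nothing beyond control variates is therefore needed for first-order optimality, provided that the squared loss is replaced by $r-\log(1+r)$.
- In Sections 3.2 and 4.1, we design `HARBOR` and prove a finite-sample bound for an arbitrary online learner (Theorem 1). The leading constant is within $1+O(\kappa)$ of optimal. For policies on a fixed action set, the number of policies enters the remainder only through $T^*$ and logarithms.
- In Section 4.2, we prove that the lower bound is attained exactly on every instance (Theorem 2), and do the same when the context distribution is unknown (Theorem 3). To our knowledge, these are the first exactly optimal $\delta$-PAC guarantees with general contexts and nonparametric rewards.

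### 1.2. Related Work

**Optimal fixed-confidence identification.** Garivier and Kaufmann (2016) attain the characteristic time in exponential families. Agrawal et al. (2020) and Jourdan et al. (2022) do so for nonparametric arms without contexts. Lu et al. (2021) give variance-dependent bounds. For unit-variance Gaussian arms, Aronow et al. (2026) and Yao et al. (2026) determine the complexity up to constants at moderate confidence. Our remainder terms are less sharp than theirs. We borrow the separation of search from verification from Karnin (2016), and design-based elimination from Fiez et al. (2019).

**Contexts and policies.** Exact constants are known in parametric models with finite or jointly Gaussian contexts (Kato and Ariu 2021, Russac et al. 2021). Abouei et al. (2026) treat finitely many post-action contexts. Li et al. (2022) give instance-dependent bounds for policy classes, up to logarithmic factors. The closest work is Cho and Kallus (2026), who allow general contexts and learned regressions. They relax the error guarantee to an asymptotic one and compare against a Gaussian benchmark. We require a known reward range, which they do not, and obtain exact error control together with the matching constant.

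**Betting and duality.** Without contexts, Proposition 2 is essentially the duality of Honda and Takemura (2010). Larsson et al. (2025) give an abstract duality between log-optimal tests and information projections. Betting on doubly robust scores appears in Karampatziakis et al. (2021) and Waudby-Smith et al. (2024). We identify the optimal bet with contexts and bound the cost of learning it together with the sampling design.

**Prediction-assisted inference.** Our gap estimator is the augmented estimator of Robins et al. (1994), which also underlies prediction-powered inference (Angelopoulos et al. 2023). Mou et al. (2022) analyze its finite-sample risk. Hahn et al. (2011) and Zrnic and Candès (2024) choose designs that minimize its variance, and Ao et al. (2026) use audits in BAI. Section 4.3 recovers the variance criterion as a small-gap limit.

## 2. Problem Formulation

In this section, we describe the sampling model and the benchmark. The letter $C$ denotes a universal constant that may change between occurrences. We take $\delta\le0.1$ and write $L=\log(1/\delta)$.

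### 2.1. BAI with Contexts

A *unit* $u$ records an action, a context, and any proxy scores attached to them. Units have a reference law $\mu$ on a space with a countably generated $\sigma$-field. We write $\mu(f)=\int f\,d\mu$. Offline contexts and proxy calls are cheap, so we treat $\mu$ as known until Theorem 3.

An *instance* $P$ is a kernel that assigns to each unit a reward law $P_u$ on $[0,1]$, with mean $f_P(u)$ and standard deviation $\sigma_P(u)$. Each of the $K\ge2$ arms is a known bounded probability density $\pi_i$ with respect to $\mu$, and has value $p_i=\mu(\pi_if_P)$.

The available *designs* form a convex, $L^1(\mu)$-closed set $\mathcal W$ of probability densities that contains the constant $1$. In one pull, the algorithm chooses $w\in\mathcal W$ and observes $U\sim w\mu$ and $X\sim P_U$.

For an ordered pair $e=(i,j)$, let $s_e=\pi_i-\pi_j$ and $\Delta_e=p_i-p_j$. Fix $B\ge2$ such that, for all arms, pairs, and designs,
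$$
\pi_i\le B,\qquad \mu\big(w\mathbf 1\{s_e\ne0\}\big)\le B\,\mu\big((s_e)_-\big). \tag{1}
$$
Such a $B$ always exists. The model includes three protocols.

1. **Paired proxy.** Here $u=(i,z)$, where $i$ is uniform and $z$ has a known law given $i$. Each $\pi_i$ is $K$ times the indicator of arm $i$, and designs depend only on the arm. This is the sampling protocol of Ma et al. (2026), and $B=K$.
2. **Policy selection.** Here $u=(z,a)$, where $z$ is a context and $a$ is uniform on $A\ge2$ actions. Arm $i$ is a policy $a_i(\cdot)$, and $\pi_i=A\mathbf 1\{a=a_i(z)\}$. A design chooses the action after seeing $z$. Then $B=A$, whatever the number of policies.
3. **Selective audits.** The units and arms are those of the first protocol, but every density is a design. Again $B=K$.

The goal is to return the set $S^*$ of the $m$ best arms, where $1\le m<K$. BAI is the case $m=1$. Let $\partial S=S\times S^c$ and $\Delta=\min_{e\in\partial S^*}\Delta_e$.

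An algorithm with stopping time $\tau$ is *$\delta$-PAC* if two conditions hold. It stops almost surely whenever $\Delta>0$. On every instance, it returns a set $S$ with $\Delta_e<0$ for some $e\in\partial S$ with probability at most $\delta$. All sample complexity statements assume $\Delta>0$.

Define the information that a design provides about a pair, and the characteristic time, by
$$
I_e(w)=\inf_{Q:\ \mu(s_ef_Q)\le0}\int w(u)\,\mathrm{KL}(P_u\|Q_u)\,d\mu(u),
\qquad
\frac1{T^*}=\sup_{w\in\mathcal W}\min_{e\in\partial S^*}I_e(w). \tag{2}
$$

**Proposition 1.** *Every $\delta$-PAC algorithm satisfies $\mathbb E_P\tau\ge T^*\log(1/(2.4\delta))$.*

This is the standard change-of-measure bound. It applies even to an algorithm that holds a perfect model of $P$, since that algorithm must remain correct when its model is wrong.

### 2.2. Generative Proxies

A *generative proxy* is a kernel $M$ of the same type as $P$. We measure its error by
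$$
d(M,P)^2=\int W_2(M_u,P_u)^2\,d\mu(u),
$$
where $W_2$ is the quadratic Wasserstein distance. For a point predictor, $d^2$ is the mean squared prediction error.

A *learner* returns such a kernel when called, and may use pretraining and all earlier observations. It has *accuracy* $(d_n)_{n\ge0}$ on $P$ if the following holds. Whenever it receives at least $n$ fresh pulls from the design $1$, it returns $M$ with $d(M,P)\le d_n$ with probability at least $0.9$, conditionally on the past. The algorithm is not told $d_n$, and $d_n$ need not tend to zero. Every learner has accuracy $d_n\equiv1$.

## 3. `HARBOR`: Harmonic Betting on Residuals

In this section, we turn the lower bound into a test, and then let the proxy choose the parameters of that test.

### 3.1. Betting Preliminaries

Fix a pair $e$, write $s=s_e$, and let $w$ be a design bounded away from zero. A *bet* consists of a stake $\lambda\ge0$ and a control variate $g$ with values in $[0,1]$ such that
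$$
r(u,x)=\frac{\lambda s(u)\,(x-g(u))}{w(u)}\ge-1\qquad\text{for all }u\text{ and all }x\in[0,1].
$$
The *evidence* from one pull is $Y_e=\lambda\mu(sg)+\log(1+r(U,X))$. Under any instance $Q$,
$$
\mathbb E_Q\exp(Y_e)=\exp(\lambda\mu(sg))\big(1+\lambda\mu(sf_Q)-\lambda\mu(sg)\big)\le\exp(\lambda\mu(sf_Q)). \tag{3}
$$
The right side is at most one if the first arm of the pair is no better than the second. This holds for every choice of $g$.

Let $\psi(r)=r-\log(1+r)\ge0$. The mean evidence under $P$ is
$$
\gamma_e=\lambda\Delta_e-\Psi_P,\qquad \Psi_P=\iint w(u)\,\psi(r(u,x))\,dP_u(x)\,d\mu(u). \tag{4}
$$

To describe the best control variate, let $F$ be a law on $[0,1]$ and let $t>0$. Define
$$
H(c)=\Big(\int\frac{dF(x)}{x+c}\Big)^{-1},\qquad c_t=\min\{c\ge0:H(c)\ge1/t\},\qquad g_t(F)=\frac1t-c_t. \tag{5}
$$
When $c_t>0$, this is the shifted harmonic mean $H(c_t)-c_t$. Let $g_0(F)$ be the ordinary mean. Let $g_{-t}(F)=1-g_t(\check F)$, where $\check F$ is the image of $F$ under $x\mapsto1-x$.

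**Proposition 2.** *If $\Delta_e>0$ and $w$ is bounded away from zero, then $I_e(w)$ is the maximum of $\gamma_e$ over all bets. A maximizer has $\lambda\le\min\{B,1/\Delta_e\}$ and*
$$
g(u)=g_{\lambda s(u)/w(u)}(P_u).
$$
*In particular, $T^*\ge\max\{1,1/(B\Delta)\}$.*

The proof shows that this $g$ is the regression function of the least favorable alternative.

A *plan* consists of an $m$-set $S$, a design $w$, and a bet for each $e\in\partial S$. It is *$\kappa$-regular* if $w\ge\kappa$ and every bet satisfies $1+r\ge\kappa$.

### 3.2. The `HARBOR` Algorithm

The algorithm keeps a guess $T_k$ of the number of pulls needed per unit of evidence. It follows a plan for as long as the plan meets that guess. After a failure, it refits the proxy and raises the guess slightly. Below, $C_0$ is a universal constant fixed in Appendix A.

> **Algorithm 1: `HARBOR`**
>
> **Input:** $\delta$, a tolerance $\kappa\in(0,0.01]$, and a learner. Set a tally $G_e=0$ for every ordered pair.
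>
> For epochs $k=1,2,\dots$, put
> $$T_k=(1+\kappa)^k,\quad \Lambda_k=\log(KBT_k/\kappa),\quad h_k=\kappa^2L+C_0\kappa^{-3}\Lambda_k^2,\quad n_k=\lceil T_kh_k\rceil .$$
>
> 1. **Refit.** Make $n_k$ pulls with the design $1$ and obtain $M$ from the learner.
> 2. **Locate.** Run Algorithm 2 to obtain $\hat x$. Put $\hat S=\{i:\hat x_i>0\}$ and $\hat\Delta_{(i,j)}=\hat x_i-\hat x_j$.
> 3. **Plan.** Consider the $\kappa$-regular plans for $\hat S$ in which every bet satisfies
> $$\hat\gamma_e:=\lambda_e\hat\Delta_e-\Psi_M>(1+3\kappa)/T_k .$$
> Choose one that minimizes $\max_e\lambda_e\hat\Delta_e$ within a factor of two.
> 4. **Certify.** Draw successive blocks of $n_k$ pulls from the plan's design. A block *passes* if its total evidence is at least $h_k$ for every $e\in\partial\hat S$. After each block, add $h_k\mathbf 1\{\text{pass}\}-1$ to $G_e$ for each $e\in\partial\hat S$. If all these tallies are at least $\log(K^2/\delta)$, return $\hat S$. End the epoch at the first failed block.
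>
> If Step 2 or Step 3 finds nothing, go to the next epoch.

> **Algorithm 2: Locate**
>
> Start with all arms active. For $l=1,\dots,R$, where $R=\lceil\log_2(3BT_k)\rceil$, put $\epsilon=2^{-l}$ and do the following.
>
> 1. Among designs $w\ge1/3$, minimize within a factor of two the largest value of $\mu(s_e^2\sigma_M^2/w)$ over pairs of active arms.
> 2. Make $\lfloor n_k/R\rfloor$ pulls. Let $\hat p_i$ be $\mu(\pi_if_M)$ plus the sample mean of $\pi_i(U)(X-f_M(U))/w(U)$.
> 3. Let $m'$ be $m$ minus the number of frozen arms with $\hat x_i>0$. For each active arm, let $\hat x_i$ be $\hat p_i$ minus the midpoint of the $m'$-th and $(m'+1)$-th largest active estimates.
> 4. If every active arm has $|\hat x_i|\ge\epsilon/2$, return $\hat x$. Otherwise freeze the arms with $|\hat x_i|\ge\epsilon$ at their current values.

**Remark 1 (Design choices).** The planning step takes the first term of (4) from real data and only the penalty from the model. Model error therefore enters through $\Psi_M$, which is quadratic in the stake when the stake is small. Choosing small stakes limits the effect of that error. A failed block costs each tally only one unit, so almost all evidence from earlier plans is retained.

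## 4. Sample Complexity

In this section, we give the finite-sample guarantee, show that $T^*$ is the exact limit, and compare it with variance-based benchmarks.

### 4.1. $\delta$-PAC Analysis

Let $\beta=B/\kappa$. Define the cost of learning the proxy, and a logarithmic factor, by
$$
N=\inf_{n\ge0}\Big\{\frac n{\kappa^2}+\frac{\beta^8d_n^2}{\Delta^2}L\Big\},\qquad \Lambda=\log\frac{K\beta(1+N)}{\Delta}.
$$

**Theorem 1.** *`HARBOR` is $\delta$-PAC for every learner. If the learner has accuracy $(d_n)$ on $P$, then*
$$
\mathbb E_P\tau\le(1+C\kappa)\,T^*\log\frac1\delta+CN+C\Lambda^2\Big(\frac{T^*+N/L}{\kappa^4}+\frac{\beta^9}{\Delta}\Big). \tag{6}
$$

*Proof sketch.* By (3), a block that supports a wrong answer passes with probability at most $\exp(-h_k)$. This gives correctness. Once $T_k$ slightly exceeds $T^*$, Proposition 2 provides a plan that meets the guess, and its stakes can be taken small. Locate estimates the gaps to a small relative error, and $\sqrt{\Psi_M}$ is Lipschitz in $M$. Hence the chosen plan also meets the guess when the model is accurate enough. Each such epoch ends the experiment with probability at least $1/2$. Appendix A contains the full proof. ∎

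**Remark 2 (Thresholding).** Suppose the goal is to classify every arm against a known level $b\in[1/B,1-1/B]$. Replace the pairs by the $K$ comparisons $s=\pm\pi_i$, with offsets $o=\pm b$ and gaps $\mu(sf_P)-o$. Subtract $\lambda o$ from the evidence. In Locate, use single arms in place of pairs and set $\hat x_i=\hat p_i-b$. In the proof of Proposition 2, solve $\mu(sg)=o$, which gives $\lambda\le1/\min\{b,1-b\}\le B$. The other steps are unchanged, so Theorems 1 and 2 hold with $\max\{T^*,1\}$ in their upper bounds.

### 4.2. The Exact Limit

If $d_n\to0$, then $N=o(L)$, and Theorem 1 gives the leading constant $(1+C\kappa)T^*$. Both the tolerance and the assumption on the learner can be removed.

**Theorem 2.** *There is an algorithm, given only $\delta$ and the known sampling model, that is $\delta$-PAC and satisfies on every instance with $\Delta>0$*
$$
\lim_{\delta\to0}\frac{\mathbb E_P\tau}{\log(1/\delta)}=T^*.
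$$

This algorithm applies the Certify step to a fixed countable list of plans. It identifies the limit, while Theorem 1 shows how a good proxy shortens the approach to it.

The same method works without offline data. Consider policy selection with an unknown context law $\nu$, where every context seen counts as a pull. An instance is now a pair $(\nu,P)$, and a design is a kernel $w(a\mid z)$. Define $T^\dagger$ as in (2), with $I_e$ replaced by
$$
I_e^\dagger(w)=\inf\Big\{\mathrm{KL}(\nu\|\nu')+\int\sum_aw(a\mid z)\,\mathrm{KL}(P_{z,a}\|Q_{z,a})\,d\nu(z)\Big\}.
$$
The infimum is over instances $(\nu',Q)$ under which the gap of $e$ is nonpositive.

**Theorem 3.** *When the context law is unknown, every $\delta$-PAC algorithm satisfies $\mathbb E\tau\ge T^\dagger\log(1/(2.4\delta))$. One $\delta$-PAC algorithm satisfies $\mathbb E\tau/\log(1/\delta)\to T^\dagger$ on every instance with $\Delta>0$.*

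Theorems 2 and 3 are proved in Appendices B and D.

### 4.3. Comparison with Benchmarks

Let $V_e(w)=\mu(s_e^2\sigma_P^2/w)$ and $T_{\rm var}=\inf_{w\in\mathcal W}\max_{e\in\partial S^*}2V_e(w)/\Delta_e^2$.

**Proposition 3.** *Let $0<\kappa\le1/3$, $w\ge\kappa$, $\Delta_e>0$, and $b=B\Delta_e/\kappa^2$. Then*
$$
\frac{V_e(w)-b}{1+\kappa}\le\frac{\Delta_e^2}{2I_e(w)}\le\frac{V_e(w)+b}{1-\kappa}.
$$
*Consequently $|T^*-T_{\rm var}|\le C\big(\kappa T_{\rm var}+B/(\kappa^2\Delta)\big)$ and $T^*\le CB^2/\Delta^2$.*

Thus $T^*/T_{\rm var}\to1$ whenever $T_{\rm var}\Delta/B\to\infty$. For two arms with conditional standard deviations $\sigma_1(z)$ and $\sigma_2(z)$, Cauchy–Schwarz gives the following values.

| Protocol | $\Delta^2T_{\rm var}/2$ |
|---|---|
| Paired proxy | $\big(\sqrt{\mathbb E\sigma_1^2}+\sqrt{\mathbb E\sigma_2^2}\big)^2$ |
| Context seen before the arm is chosen | $\mathbb E(\sigma_1+\sigma_2)^2$ |
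| Selective audits | $(\mathbb E\sigma_1+\mathbb E\sigma_2)^2$ |

**The correlation benchmark.** Any score computed from $z$, with correlation $\rho_i$ to the reward, satisfies $\mathbb E\sigma_i^2\le(1-\rho_i^2)\mathrm{Var}(X_i)$. Equality requires the regression function to be affine in that score. Choosing the units can improve even on the best score by an unbounded factor. If a fraction $q$ of units are fair coins and the rest are deterministic, the first and last rows equal $q$ and $q^2$. On the other hand, the benchmark $1-\rho^2$ vanishes for a perfect proxy, whereas $T^*\ge1/(B\Delta)$. Without a parametric model, rare failures of the proxy must still be ruled out.

**The cost of online refinement.** Let $v=T^*\Delta^2$, an effective variance. If $d_n^2\le\kappa v/\beta^8$, then $N\le\kappa T^*L+n/\kappa^2$. The accuracy required of the model is therefore set by $v$, and it does not grow stricter as the gaps shrink with $v$ fixed. If $d_n^2\le D/n$ with $D\ge1$, then $N\le C\beta^4\sqrt{DL}/(\kappa\Delta)$. For fixed $D$, $\beta$, and $v$, this is of lower order than $T^*L$ in both $L$ and $1/\Delta$.

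## 5. Conclusion

We determined the first-order sample complexity of identification with bounded rewards and general contexts. It is attained by betting on a harmonic control variate. A generative proxy that is refined online can choose the bets and the design without affecting correctness, at the cost stated in (6).

We have counted pulls only. The planning constraints are convex in $(w,\lambda,\lambda g)$, but we make no claim about running time. The powers of $B$ and $\kappa$ in (6) are not optimized. A finite-sample version of Theorem 3 remains open.

## References

Abouei, A. M., M. Shahverdikondori, E. Emamjomeh, N. Kiyavash. 2026. Best arm identification with unknown post-action context distribution. arXiv:2611.33024.

Agrawal, S., S. Juneja, P. Glynn. 2020. Optimal $\delta$-correct best-arm selection for heavy-tailed distributions. *ALT*.

Angelopoulos, A. N., S. Bates, C. Fannjiang, M. I. Jordan, T. Zrnic. 2023. Prediction-powered inference. *Science* 382.

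Ao, R., H. Chen, S. Gao, H. Li, D. Simchi-Levi. 2026. Best arm identification with LLM judges and limited human. Preprint.

Aronow, P. M., N. Kallus, P. Lopatto. 2026. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.

Boucheron, S., G. Lugosi, P. Massart. 2013. *Concentration Inequalities*. Oxford University Press.

Cho, B. M., N. Kallus. 2026. Exploration in the limit. arXiv:2601.00084.

Fiez, T., L. Jain, K. Jamieson, L. Ratliff. 2019. Sequential experimental design for transductive linear bandits. *NeurIPS*.

Garivier, A., E. Kaufmann. 2016. Optimal best arm identification with fixed confidence. *COLT*.

Hahn, J., K. Hirano, D. Karlan. 2011. Adaptive experimental design using the propensity score. *J. Bus. Econom. Statist.* 29.

Honda, J., A. Takemura. 2010. An asymptotically optimal bandit algorithm for bounded support models. *COLT*.

Jourdan, M., R. Degenne, D. Baudry, R. de Heide, E. Kaufmann. 2022. Top two algorithms revisited. *NeurIPS*.

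Karampatziakis, N., P. Mineiro, A. Ramdas. 2021. Off-policy confidence sequences. *ICML*.

Karnin, Z. 2016. Verification based solution for structured MAB problems. *NeurIPS*.

Kato, M., K. Ariu. 2021. The role of contextual information in best arm identification. Preprint.

Kaufmann, E., O. Cappé, A. Garivier. 2016. On the complexity of best-arm identification in multi-armed bandit models. *JMLR* 17.

Larsson, M., A. Ramdas, J. Ruf. 2025. The numeraire e-variable and reverse information projection. *Ann. Statist.* 53.

Li, Z., L. Ratliff, H. Nassif, K. Jamieson, L. Jain. 2022. Instance-optimal PAC algorithms for contextual bandits. *NeurIPS*.

Lu, P., C. Tao, X. Zhang. 2021. Variance-dependent best arm identification. *UAI*.

Ma, T., H. Qin, R. Zhu, J. Zuo. 2026. Best-arm identification with generative proxy. arXiv:2607.06879.

Mou, W., M. J. Wainwright, P. L. Bartlett. 2022. Off-policy estimation of linear functionals: Non-asymptotic theory for semi-parametric efficiency. arXiv:2209.13075.

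Robins, J. M., A. Rotnitzky, L. P. Zhao. 1994. Estimation of regression coefficients when some regressors are not always observed. *JASA* 89.

Russac, Y., C. Katsimerou, D. Bohle, O. Cappé, A. Garivier, W. M. Koolen. 2021. A/B/n testing with control in the presence of subpopulations. *NeurIPS*.

Waudby-Smith, I., L. Wu, A. Ramdas, N. Karampatziakis, P. Mineiro. 2024. Anytime-valid off-policy inference for contextual bandits. *ACM/IMS J. Data Science* 1.

Yao, J., J. Zhao, X. Zhou. 2026. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703.

Zrnic, T., E. J. Candès. 2024. Active statistical inference. *ICML*.

# Appendix

We use three preliminary facts.

**Mixing.** Since divergences are nonnegative,
$$
I_e((1-\kappa)w+\kappa)\ge(1-\kappa)I_e(w). \tag{7}
$$

**Bernstein's inequality** (Boucheron et al. 2013, Chapter 2). If $V_1,\dots,V_n$ are i.i.d., $V_1\le b$ with $b>0$, and $\mathbb EV_1^2\le v$, then for $a>0$,
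$$
\Pr\Big(\sum_t(V_t-\mathbb EV_t)\ge a\Big)\le\exp\Big(-\frac{a^2}{2nv+2ba/3}\Big). \tag{8}
$$

**Countable families.** The space $L^1(\mu)$ is separable, so the $\kappa$-regular plans have a countable dense subset. On these plans, $w\psi(r)\le\lambda^2B^2/\kappa^2$. By dominated convergence, $\Psi_M$ is continuous in the plan for every kernel $M$. The same reasoning applies to the design criterion in Locate. We make all choices from fixed countable dense sets, which leaves the infima unchanged and makes the algorithms measurable.

## A. Proof of Theorem 1

The first lemma treats the Certify step in a form that we reuse later.

**Lemma 1.** *Consider a procedure with $T_k=(1+\kappa)^k$, nondecreasing thresholds $h_k\ge3/\kappa$, and $n_k=\lceil T_kh_k\rceil$. In epoch $k$ it runs Certify on at most $J_k$ plans, each until its first failed block, and makes at most $2n_k$ other pulls. Here $J_k\ge1$ is nondecreasing. Then its error probability is at most $\delta$. If $\Delta>0$ and its last epoch $\bar k$ is almost surely finite, then*
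$$
\mathbb E\tau\le\mathbb E\Big[T_{\bar k}\Big((1+\kappa)(L+2\log K+\bar kJ_{\bar k})+\frac{CJ_{\bar k}h_{\bar k}}\kappa\Big)\Big].
$$

For the second lemma, put $\chi_k=4$ if $T_k\ge4\beta/\Delta$, and $\chi_k=4B^2/\kappa$ otherwise.

**Lemma 2.** *There is a universal constant $C_1\ge1$ with the following property. Suppose that, for some $n$,*
$$
T_k\ge(1+10\kappa)T^*,\qquad n_k\ge n,\qquad T_k\ge\frac{900\chi_k^3B^2d_n^2}{\kappa^5\Delta^2},\qquad h_k\ge\frac{C_1\chi_k^3\Lambda_k^2}{\kappa^3}. \tag{9}
$$
*Then, given any history that reaches epoch $k$, `HARBOR` stops in that epoch with probability at least $1/2$.*

Take $C_0=64C_1$. Choose $n$ that attains the infimum defining $N$, and put
$$
T^\circ=\max\Big\{(1+10\kappa)T^*,\ \frac n{\kappa^2L},\ \frac{900\cdot64\,\beta^8d_n^2}{\Delta^2}\Big\}\le(1+10\kappa)T^*+\frac{CN}L .
$$
Every epoch with $T_k\ge T^\circ$ satisfies the first three conditions of (9).

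The fourth condition holds whenever $T_k\ge4\beta/\Delta$, by the choice of $C_0$. For smaller $T_k$ we have $\Lambda_k\le C\Lambda$. Since $h_k\ge\kappa^2L$, the condition then holds provided that $L\ge C_2\beta^8\Lambda^2$, for a universal $C_2$. If instead $L<C_2\beta^8\Lambda^2$, replace $T^\circ$ by $\max\{T^\circ,4\beta/\Delta\}$. This increases $T^\circ L$ by at most $C\beta^9\Lambda^2/\Delta$.

In both cases, (9) holds from the first epoch $k_0$ with $T_{k_0}\ge T^\circ$ onward. Since $T^\circ\ge1$, we have $T_{k_0}\le(1+\kappa)T^\circ$. Since $T^*\le CB^2/\Delta^2$, we have $\Lambda_{k_0}\le C\Lambda$.

By Lemma 2, $\bar k$ is stochastically dominated by $k_0+\xi$, where $\Pr(\xi=j)=2^{-j-1}$ for $j\ge0$. In particular, the algorithm stops almost surely. Moreover,
$$
\mathbb ET_{\bar k}\le\frac{1+\kappa}{1-\kappa}T^\circ,\qquad \mathbb E\big[T_{\bar k}\Lambda_{\bar k}^2\big]\le CT^\circ\Lambda^2 .
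$$
Apply Lemma 1 with $J_k=1$, and use $k\le2\Lambda_k/\kappa$. This gives correctness and
$$
\mathbb E\tau\le(1+C\kappa)T^\circ L+C\kappa^{-4}T^\circ\Lambda^2 .
$$
Substituting the bounds on $T^\circ$ proves (6). ∎

### A.1. Proof of Lemma 1

**Correctness.** Fix a pair with $\Delta_e\le0$. By (3) and Markov's inequality, a block that tests $e$ passes with conditional probability at most $\exp(-h_k)$. Such a block multiplies $\exp(G_e)$ by a factor whose conditional mean is at most $2\exp(-1)<1$. Thus $\exp(G_e)$ is a nonnegative supermartingale that starts at one. By Ville's inequality, it reaches $K^2/\delta$ with probability at most $\delta/K^2$. A union bound over pairs proves the first claim.

**Passing blocks for $S^*$.** A passing block with threshold $h$ adds $h-1>0$ to each tally it affects. A failed block subtracts one, and at most $\bar kJ_{\bar k}$ blocks fail. By the stopping rule, the sum of $h-1$ over passing blocks for $S^*$ is therefore at most
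$$
L+2\log K+\bar kJ_{\bar k}+h_{\bar k}.
$$
Each such block has length at most $T_{\bar k}(h+1)\le(1+\kappa)T_{\bar k}(h-1)$.

**Other pulls.** Each plan has at most one failed block. A plan for a wrong set has at most one passing block in expectation, since its pass probability is below $1/2$. So an epoch $k$ that is reached contributes at most $(2+2J_k)n_k$ other pulls in expectation. Finally, $\sum_{k\le\bar k}n_k\le CT_{\bar k}h_{\bar k}/\kappa$. ∎

### A.2. Proof of Lemma 2

Omit the index $k$ and put $\alpha=\kappa/(6\chi)$. We need three further lemmas, proved in Sections A.3 to A.5.

**Lemma 3.** *Assume (9), with $C_1$ large enough, and $d(M,P)\le d_n$. With probability at least $0.9$, Locate gives $\hat S=S^*$ and $|\hat\Delta_e-\Delta_e|\le\alpha\Delta_e$ for all $e\in\partial S^*$.*

**Lemma 4.** *If $T\ge(1+10\kappa)T^*$, some $\kappa$-regular plan for $S^*$ has $\gamma_e\ge(1+5\kappa)/T$ and $\lambda_e\Delta_e\le\chi/T$ for all $e\in\partial S^*$.*

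**Lemma 5.** *Every bet of a $\kappa$-regular plan satisfies $|\sqrt{\Psi_P}-\sqrt{\Psi_M}|\le\lambda B\,d(M,P)/\kappa^{3/2}$.*

With probability at least $0.8$, we have $d(M,P)\le d_n$ and the conclusion of Lemma 3. Condition on Steps 1 and 2 and assume this event.

**Estimated and true growth.** Call a bet of a $\kappa$-regular plan *moderate* if
$$
\lambda\Delta_e\le3\chi/T\quad\text{and}\quad\min\{\Psi_P,\Psi_M\}\le3\chi/T.
$$
For a moderate bet, Lemma 5 and the third condition of (9) give
$$
|\sqrt{\Psi_P}-\sqrt{\Psi_M}|\le\frac{3\chi Bd_n}{\kappa^{3/2}\Delta T}\le y:=\frac{\kappa}{10\sqrt{\chi T}} .
$$
Hence $|\Psi_P-\Psi_M|\le2y\sqrt{3\chi/T}+y^2\le\kappa/(2T)$. Also $\lambda|\hat\Delta_e-\Delta_e|\le3\chi\alpha/T=\kappa/(2T)$. Therefore
$$
|\hat\gamma_e-\gamma_e|\le\kappa/T. \tag{10}
$$

**The chosen plan.** The bets of Lemma 4 are moderate, because $\gamma_e>0$ implies $\Psi_P\le\lambda_e\Delta_e$. By (10), that plan is feasible in Step 3. The chosen plan thus has $\lambda_e\hat\Delta_e\le2(1+\alpha)\chi/T$ for all $e$. It follows that $\lambda_e\Delta_e\le3\chi/T$ and $\Psi_M\le\lambda_e\hat\Delta_e\le3\chi/T$. Its bets are therefore moderate, and (10) gives
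$$
\gamma_e\ge(1+2\kappa)/T,\qquad \Psi_P\le\lambda_e\Delta_e\le3\chi/T .
$$

**The blocks.** Let $V=-\log(1+r)$. Regularity gives $V\le\log(1/\kappa)\le1/\kappa$. By Taylor's theorem, $\psi(r)=\exp(-V)-1+V\ge\kappa V^2/2$. Hence $\mathbb EV^2\le6\chi/(\kappa T)$.

Since $h\le n_k/T$, a block can fail only if the evidence for some pair falls below its mean by $2\kappa n_k/T$. By (8), this has probability at most
$$
K^2\exp\big(-\kappa^3h/(4\chi)\big)\le K^2\exp(-3\Lambda_k).
$$
Every tally starts the epoch at or above $-k$, and $h-1\ge\kappa^2(L+2\log K+k)$. So $\lceil\kappa^{-2}\rceil$ consecutive passes end the experiment. Since $\exp(\Lambda_k)\ge2K/\kappa$, these blocks all pass with probability at least $0.9$. The epoch therefore ends the experiment with probability at least $0.8\cdot0.9>1/2$. ∎

### A.3. Proof of Lemma 3

Let $x_i$ be $p_i$ minus the midpoint of the $m$-th and $(m+1)$-th largest values. Fix two *boundary arms* with $x_i=\Delta/2$ and $x_i=-\Delta/2$. We maintain three properties at the start of a phase with scale $\epsilon$:

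- both boundary arms are active;
- every active arm has $|x_i|\le3\epsilon$;
- every frozen arm has $|\hat x_i-x_i|\le\alpha|x_i|$.

They hold initially. Call a phase *accurate* if it estimates every difference between active arms to within $\alpha\epsilon/4$.

**Accurate phases suffice.** In an accurate phase, the errors $\hat p_i-p_i$ of active arms lie in an interval of length $\alpha\epsilon/4$. The errors of their order statistics lie in the same interval. The frozen arms have the correct signs, so the true active values of ranks $m'$ and $m'+1$ are those of the boundary arms. Hence $|\hat x_i-x_i|\le\alpha\epsilon/4$ for all active arms.

An arm with $|\hat x_i|\ge\epsilon/2$ then has $|x_i|\ge\epsilon/4$, so its relative error is at most $\alpha$. If the phase returns, this holds for all arms. The conclusion follows because $\Delta_{(i,j)}=|x_i|+|x_j|$ on $\partial S^*$.

If the phase does not return, then $\Delta/2=\min_i|x_i|<3\epsilon/4$. The boundary arms have $|\hat x_i|<\epsilon$ and stay active. Every surviving arm has $|x_i|\le5\epsilon/4\le3(\epsilon/2)$. Thus the three properties persist.

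This also shows that every phase reached has $\epsilon\ge\Delta/3$. The number of phases is therefore at most $\log_2(3/\Delta)$, which is at most $R$ because $T\ge T^*\ge1/(B\Delta)$.

**Phases are accurate.** By (7), some design $w^\circ\ge1/3$ has $I_e(w^\circ)\ge1/(3T^*)$ on $\partial S^*$. Proposition 3, with parameter $1/3$, gives
$$
V_e(w^\circ)\le2\Delta_e^2T^*+9B\Delta_e\qquad(e\in\partial S^*).
$$
Two active arms either lie on opposite sides of the boundary, or are both opposite to one boundary arm. The pairs involved have gaps at most $6\epsilon$. Since $\sqrt{V_e}$ is a seminorm of $s_e$, every active pair has $V_e(w^\circ)\le C(\epsilon^2T^*+B\epsilon)$.

Write $W(u)=W_2(M_u,P_u)$. The triangle inequality under an optimal coupling gives
$$
\sigma_M\le\sigma_P+W,\qquad \big(\mathbb E_P[(X-f_M(u))^2\mid U=u]\big)^{1/2}\le\sigma_M(u)+W(u).
$$
The first inequality bounds the design criterion at $w^\circ$, and hence at the chosen design $w$. The second transfers that bound to the true law. Thus, for every active pair, $s_e(U)(X-f_M(U))/w(U)$ has second moment at most
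$$
C(\epsilon^2T^*+B\epsilon+B^2d_n^2).
$$
It is bounded by $3B$ in absolute value, and $\hat p_i-\hat p_j$ is unbiased.

Apply (8) to all ordered pairs. A phase is inaccurate with conditional probability at most $1/(10R)$ once its length is at least
$$
\frac{C\Lambda_k}{\alpha^2}\Big(T^*+\frac B\Delta+\frac{B^2d_n^2}{\Delta^2}\Big).
$$
By (9), the first and third terms in parentheses are at most $T$. The second is at most $\chi T$, by the definition of $\chi$ and $T\ge1/(B\Delta)$. So a length of $C\chi^3T\Lambda_k/\kappa^2$ suffices. Since $R\le C\Lambda_k$, the fourth condition of (9) provides this length when $C_1$ is large enough. A union bound over phases completes the proof. ∎

### A.4. Proof of Lemma 4

By (7), some design $w\ge\kappa$ has $I_e(w)\ge(1-\kappa)^2/T^*$ on $\partial S^*$. Fix $e$ and let $(\lambda^\circ,g)$ be the bet of Proposition 2.

With $w$ and $g$ fixed, the growth $\gamma(\lambda)$ is concave on $[0,\lambda^\circ]$, and $\gamma(0)=0$. Put $\lambda'=(1-\kappa)\lambda^\circ\le B$. Every stake up to $\lambda'$ satisfies $1+r\ge\kappa$, and
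$$
\gamma(\lambda')\ge(1-\kappa)^3/T^*\ge(1+5\kappa)/T .
$$

Let $\lambda_1=4/(T\Delta_e)$. There are three cases.

If $\lambda'\le\lambda_1$, use the stake $\lambda'$.

If $\lambda_1>\kappa/B$, then $T<4\beta/\Delta_e\le4\beta/\Delta$, so $\chi=4B^2/\kappa$. Since $\lambda'\Delta_eT\le4B\beta=\chi$, we again use $\lambda'$.

Otherwise $\lambda_1<\lambda'$ and $\lambda_1\le\kappa/B$, and we use $\lambda_1$. At this stake $r\in(-1,1]$. If $\gamma'(\lambda_1)\le0$, concavity gives $\gamma(\lambda_1)\ge\gamma(\lambda')$. If $\gamma'(\lambda_1)>0$, then
$$
\lambda_1\Delta_e>\mathbb E\frac{r^2}{1+r}\ge\frac32\Psi_P .
$$
The last step holds because $r^2/(1+r)-\frac32\psi(r)$ vanishes at zero and has derivative $r(1-r)/(2(1+r)^2)$. Hence $\gamma(\lambda_1)\ge\lambda_1\Delta_e/3=4/(3T)\ge(1+5\kappa)/T$. ∎

### A.5. Proof of Lemma 5

We have $\psi'(r)=r/(1+r)$ and $\psi(r)\ge r^2/(2\max\{1,1+r\})$. So $\sqrt\psi$ is $(1/\kappa)$-Lipschitz on $[\kappa-1,\infty)$.

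Draw $U\sim w\mu$ and couple $P_U$ with $M_U$ through their quantile functions. Minkowski's inequality gives
$$
|\sqrt{\Psi_P}-\sqrt{\Psi_M}|\le\frac\lambda\kappa\Big(\int\frac{s^2}{w}W_2(M_u,P_u)^2\,d\mu\Big)^{1/2}\le\frac{\lambda B\,d(M,P)}{\kappa^{3/2}}.\qquad∎
$$

## B. Proof of Theorem 2

For each integer $q\ge2$, take a countable dense set of $(1/q)$-regular plans, and enumerate their union. This list does not depend on the instance. By (7), Proposition 2, and shrinking the stakes as in Section A.4, the supremum of $\min_e\gamma_e$ over listed plans for $S^*$ is $1/T^*$.

By decreasing $\delta$ to a universal constant if necessary, assume that $L^{-1/8}\le0.01$. Set $\kappa=L^{-1/8}$ and $h_k=\sqrt L$. In epoch $k$, run Certify on each of the first $k$ listed plans. Lemma 1 applies with $J_k=k$, so the error probability is at most $\delta$.

Fix an instance and $T'>T^*\ge1$. Choose a listed plan for $S^*$ with $\min_e\gamma_e>1/T'$. Its evidence variables are bounded. By Hoeffding's inequality, each of its blocks in an epoch with $T_k\ge T'$ fails with probability at most $K^2\exp(-cT_k\sqrt L)$. Here $c>0$ does not depend on $k$ or $\delta$.

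At most $L+2\log K+k^2$ passes are needed to stop. So, once this plan is among the first $k$, the algorithm survives such an epoch with conditional probability at most
$$
(L+2\log K+k^2)\,K^2\exp(-cT_k\sqrt L). \tag{11}
$$
For fixed $\delta$, this tends to zero as $k\to\infty$. Hence the algorithm stops almost surely.

Now let $\delta\to0$. The first epoch $k_0$ with $T_{k_0}\ge T'$ is of order $L^{1/8}$, so it eventually includes the chosen plan. Since $k\le2L^{1/8}\log T_k$, expression (11) is eventually at most $1/2$ for all $k\ge k_0$. Thus $\bar k$ is dominated by $k_0+\xi$, as in Appendix A. Lemma 1 gives
$$
\mathbb E\tau\le(1+O(\kappa))\,T'\big(L+O(L^{3/4})\big).
$$
Letting $T'\downarrow T^*$ and using Proposition 1 proves the theorem. ∎

## C. Omitted Proofs

### C.1. Proof of Proposition 1

Assume $\mathbb E_P\tau<\infty$. Let $w_t$ be the design at time $t$, and put
$$
\bar w=\mathbb E_P\Big[\sum_{t\le\tau}w_t\Big]\Big/\mathbb E_P\tau .
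$$
Then $\bar w\in\mathcal W$, since $\mathcal W$ is closed and convex.

Let $e\in\partial S^*$ and $\mu(s_ef_Q)<0$. The algorithm returns $S^*$ with probability at least $1-\delta$ under $P$, and at most $\delta$ under $Q$. The chain rule and data processing, as in Kaufmann et al. (2016, Lemma 1), give
$$
\mathbb E_P\tau\int\bar w\,\mathrm{KL}(P_u\|Q_u)\,d\mu\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\log\frac1{2.4\delta}.
$$
If $\mu(s_ef_Q)=0$, mix $Q$ with weight $\eta$ of the instance whose reward is $\mathbf 1\{s_e(u)<0\}$. The gap becomes negative, and the divergence increases by at most $-\log(1-\eta)$. Let $\eta\to0$, and then minimize over $Q$ and $e$. ∎

### C.2. Proof of Proposition 2

**No bet exceeds $I_e(w)$.** Let $\mu(sf_Q)\le0$. The variational inequality for relative entropy and (3) give
$$
\gamma_e\le\int w\,\mathrm{KL}(P_u\|Q_u)\,d\mu+\log\mathbb E_Q\exp(Y_e)\le\int w\,\mathrm{KL}(P_u\|Q_u)\,d\mu .
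$$

**One unit.** Let $F$ have mean $f$. The function $H$ in (5) is continuous and strictly increasing on $[0,\infty)$, with $H(0)=0$ if the integral diverges. It satisfies $c\le H(c)\le c+f$, and $H(c)-c\to f$ as $c\to\infty$. Consequently $g_t=g_t(F)$ is continuous on $t\ge0$, and $0\le g_t\le\min\{f,1/t\}$ for $t>0$.

For $t>0$ we have $1+t(x-g_t)=t(x+c_t)\ge0$. Define the probability law
$$
F^t(dx)=\frac{F(dx)}{t(x+c_t)}+\Big(1-\frac1{tH(c_t)}\Big)\delta_0(dx).
$$
The extra atom is present only if $c_t=0$, and in that case $F(\{0\})=0$. Hence $\int t(x+c_t)\,dF^t=1$. It follows that
$$
\int x\,dF^t=g_t,\qquad \mathrm{KL}(F\|F^t)=\int\log(1+t(x-g_t))\,dF. \tag{12}
$$
Reflection extends the construction and (12) to $t<0$, and we put $F^0=F$. These objects are measurable in $(F,t)$, since $c_t$ is an infimum over rational values of $c$.

**All units.** Let $g^\lambda(u)=g_{\lambda s(u)/w(u)}(P_u)$. By dominated convergence, $\mu(sg^\lambda)$ is continuous in $\lambda$. It equals $\Delta_e>0$ at zero and tends to $-\mu(s_-)$ as $\lambda\to\infty$. Here $\mu(s_-)=\mu(s_+)\ge\Delta_e$. So we can choose $\lambda>0$ with $\mu(sg^\lambda)=0$.

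Let $Q_u=(P_u)^{\lambda s(u)/w(u)}$. By (12), $f_Q=g^\lambda$, so $Q$ is feasible in (2). Again by (12), its divergence equals the growth of the bet $(\lambda,g^\lambda)$. This bet therefore attains $I_e(w)$.

**The stake.** Where $s>0$ we have $\lambda sg^\lambda\le w$. Where $s<0$ we have $\lambda|s|(1-g^\lambda)\le w$. Integrating and using $\mu(sg^\lambda)=0$ gives
$$
\lambda\mu(s_-)\le\mu(w\mathbf 1\{s\ne0\})\le\min\{1,B\mu(s_-)\},
$$
by (1). Thus $\lambda\le\min\{B,1/\Delta_e\}$ and $I_e(w)\le\lambda\Delta_e\le\min\{1,B\Delta_e\}$. By (7), the bound on $I_e$ extends to all designs, which proves the bound on $T^*$. ∎

### C.3. Proof of Proposition 3

Write $V=V_e(w)$ and take $g=f_P$. If $\lambda\le\kappa^2/B$, then $|r|\le\kappa$, and the Taylor series gives $\psi(\pm r)\le(1+\kappa)r^2/2$.

The stake $\lambda=\Delta_e/(V+b)$ is in this range. Its growth is at least
$$
\lambda\Delta_e-\frac{(1+\kappa)\lambda^2V}2\ge\frac{(1-\kappa)\Delta_e^2}{2(V+b)} .
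$$
Proposition 2 now gives the right inequality.

The left inequality is trivial if $V\le b$. Otherwise take $\lambda=\Delta_e/V$ and $dQ_u=(1-r)\,dP_u$. Each $Q_u$ is a probability law, and $\mu(sf_Q)=\Delta_e-\lambda V=0$. Hence
$$
I_e(w)\le\mathbb E\psi(-r)\le\frac{(1+\kappa)\Delta_e^2}{2V}.
$$

Replacing $w$ by $(1-\kappa)w+\kappa$ increases each of $1/I_e$ and $V_e$ by a factor of at most $1/(1-\kappa)$. Optimizing over designs therefore gives the comparison with $T_{\rm var}$. The choice $w=1$ and $\kappa=1/3$ gives $T^*\le CB^2/\Delta^2$. ∎

## D. Unknown Context Law: Proof of Theorem 3

Fix $e=(i,j)\in\partial S^*$. We add and rescale instances through their joint measures of context and reward, one for each action. Gaps are linear under these operations. Let $P^-$ be an instance whose contexts lie in $\{a_i\ne a_j\}$, with reward $0$ under $a_i(z)$ and reward $1$ under $a_j(z)$. Its gap for $e$ is $-1$.

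**Lower bound.** The proof of Proposition 1 applies. The chain rule now includes $\mathrm{KL}(\nu\|\nu')$ for each pull, and we perturb by $P^-$. An equal mixture of the true instance and $P^-$ also shows that $I_e^\dagger\le\log2$, so $T^\dagger\ge1$.

**Evidence.** Put $s(z,a)=\mathbf 1\{a=a_i(z)\}-\mathbf 1\{a=a_j(z)\}$. For a control variate $g$, put $\theta(z)=\sum_as(z,a)g(z,a)$. Let $w$ be bounded away from zero, and define
$$
Y_e=\log\Big(1+\lambda\theta(z)+\frac{\lambda s(z,a)(x-g(z,a))}{w(a\mid z)}\Big).
$$
We require the argument of the logarithm to be nonnegative everywhere. Under every instance, $\mathbb E\exp(Y_e)$ is one plus $\lambda$ times the gap of $e$. So Lemma 1 applies to these bets. We claim that the supremum of $\mathbb EY_e$ over bets is at least $I_e^\dagger(w)$.

**A bet for each $\lambda\in(0,1)$.** Consider a context where the two policies differ. Let $w_i$ and $w_j$ be the probabilities of their actions. For $y>0$, let $c_i(y)$ be the shift in (5) for $P_{z,a_i(z)}$ at $t=1/(yw_i)$. Let $c_j(y)$ be the shift for the reflection of $P_{z,a_j(z)}$ at $t=1/(yw_j)$. Choose $y$ to solve
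$$
(1-w_i-w_j)\,y+c_i(y)+c_j(y)=\frac1\lambda-1 .
$$
The left side is continuous, increases from $0$ to $\infty$, and is strictly increasing once it is positive. So the solution is unique, measurable in $z$, and continuous in $\lambda$. It tends to infinity as $\lambda\to0$.

For each action, put $t=s(z,a)/(yw(a\mid z))$, $g(z,a)=g_t(P_{z,a})$, and $Q_{z,a}=(P_{z,a})^t$. Then
$$
\theta=y(w_i+w_j)-c_i-c_j-1=y-1/\lambda .
$$
With $q(z)=1+\lambda\theta(z)=\lambda y$, we obtain
$$
\exp(Y_e)=q(z)\big(1+t(x-g(z,a))\big)\ge0 .
$$
Where the policies agree, put $t=0$ and $q=1$. Everywhere, $1-\lambda\le q\le1+\lambda$.

**The matching alternative.** Consider the unnormalized instance $(\nu/q,Q)$. Its observation measure dominates $\exp(-Y_e)$ times the true observation law. Let $\zeta(\lambda)=\int q^{-1}d\nu$ be its mass. Its gap is
$$
\int\frac\theta q\,d\nu=\frac{1-\zeta(\lambda)}\lambda .
$$
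By dominated convergence, $\zeta$ is continuous, and this gap tends to $\Delta_e>0$ as $\lambda\to0$. Thus $\zeta<1$ for small $\lambda$.

Whenever $\zeta(\lambda)\le1$, add mass $(1-\zeta)/\lambda$ of $P^-$ and normalize. The resulting instance has gap zero, so
$$
I_e^\dagger(w)\le\mathbb EY_e+\log\Big(\zeta+\frac{1-\zeta}\lambda\Big).
$$
If $\zeta(\lambda)=1$ for some $\lambda$, the last term vanishes there. Otherwise $\zeta<1$ on $(0,1)$, and the last term is at most $\log(1/\lambda)$, which tends to zero as $\lambda\to1$. This proves the claim.

**A countable list.** Mixing a design with a small uniform component loses an arbitrarily small fraction of $I_e^\dagger$. By concavity, slightly shrinking the stakes loses an arbitrarily small fraction of the growth. After these two changes, the evidence is bounded and the positivity constraints hold with uniform slack.

Take a countable algebra that generates the context $\sigma$-field and contains the level sets of all policies. List all plans with rational stakes and strictly positive constraints whose designs and control variates are rational simple functions on this algebra. The list does not depend on $(\nu,P)$.

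Because of the slack, any plan above can be rounded to finitely many rational values. Within each cell on which all policies are constant, its level sets can then be approximated in $\nu$-measure by sets of the algebra. These operations preserve the constraints and change the growth by arbitrarily little. Hence listed plans for $S^*$ achieve every growth rate below $1/T^\dagger$. The argument of Appendix B, applied to this list, completes the proof. ∎
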